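# A short proof of residual positivity for ALS on the symmetric generalized Lyapunov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized Lyapunov equation $\mathscr L(X)+\Pi(X)+BB^T=0$ with symmetric coefficients, a stable Lyapunov operator $\mathscr L$, and $\rho(\mathscr L^{-1}\Pi)<1$. Breiten and Ringh proved that, starting from zero, the locally optimal rank-1 updates sought by the alternating linear scheme (ALS) keep all residuals symmetric positive semidefinite. We give a short, self-contained proof. One inequality, applied at the midpoint of the two factors of an update, yields both the symmetry of the update and the sign of the next residual. The proof covers all exact stationary points of the ALS cost function, whether or not they are local minimizers.

## 1 Introduction

The subject of this note is greedy rank-1 approximation for the *generalized Lyapunov equation*

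$$
\mathscr L(X)+\Pi(X)+BB^T=0, \tag{1.1}
$$

in which

$$
\mathscr L(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXN_i^T .
$$

The data are $A,N_1,\dots,N_m\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times r}$. Writing $\rho$ for the spectral radius, we assume throughout that

$$
A=A^T\prec0,\qquad N_i=N_i^T\quad(i=1,\dots,m),\qquad \rho(\mathscr L^{-1}\Pi)<1. \tag{1.2}
$$

The greedy method starts from zero and repeatedly adds a rank-1 matrix that locally minimizes the error in the energy norm. Breiten and Ringh [1, Theorem 3.1] showed that under (1.2) every residual of this method is symmetric positive semidefinite. As a consequence, the iterates form an increasing sequence of lower bounds for the solution. We give a simpler proof of their theorem.

### 1.1 Related work

The method, with updates computed by the *alternating linear scheme* (ALS), is due to Kressner and Sirković [2]. For $\Pi=0$ they proved that the updates and the residuals are symmetric positive semidefinite [2, Lemma 2.3 and Theorem 2.4].

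The proof in [1] extends theirs and consists of two separate arguments. The first, [1, Lemma 3.1], shows that a locally optimal update $vw^T$ is symmetric positive semidefinite. It expands the cost function at $(v,w)$, $(v,v)$ and $(w,w)$ and derives a contradiction from convexity in each factor. The second substitutes the optimality equations into the quadratic form of the new residual and completes squares. Its final expression equals $x^T(\mathcal R_k+\Pi(vv^T))x$, where $\mathcal R_k$ is the old residual and $x$ is the component of the test vector orthogonal to $v$. The last step of our proof reaches the same expression without that computation.

Two further ingredients have precedents. The sign condition we use says that $\mathscr L+\Pi$ is *cross-positive* on the semidefinite cone, a notion due to Schneider and Vidyasagar [3]. Testing the first-order conditions against the difference of the two factors, which brings out the squared norm of a skew-symmetric matrix, is a device used by Zhu, Li, Liu and Li [4, proof of Theorem 1] for symmetric nonnegative matrix factorization. They work in the Frobenius norm and use a penalty term to force the factors to agree. Here cross-positivity does that job. No result of these papers is assumed below.

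### 1.2 Outline and summary of contributions

Section 2 collects three elementary properties of the operator in (1.1) and the first-order conditions for an update. Our contribution is the proof of Lemma 3.1 in Section 3, which replaces both arguments of [1] by one identity at the midpoint $(v+w)/2$. The theorem follows by induction. Section 4 comments on the scope of the result.

## 2 Preliminaries

### 2.1 The energy norm and a sign condition

Let $\langle Y,Z\rangle:=\operatorname{trace}(Y^TZ)$ on $\mathbb R^{n\times n}$, and set $\mathcal M:=-\mathscr L-\Pi$. Then (1.1) reads $\mathcal M(X)=BB^T$.

**Proposition 2.1.** *Under (1.2), the following hold.*

1. *$\mathcal M$ is self-adjoint and positive definite.*
2. *$\mathcal M(Y^T)=\mathcal M(Y)^T$ for all $Y\in\mathbb R^{n\times n}$.*
3. *$x^T\mathcal M(pp^T)x\le0$ for all $x,p\in\mathbb R^n$ with $x^Tp=0$.*

*Proof.* Since the coefficients are symmetric, $\mathscr L$ and $\Pi$ are self-adjoint. The eigenvalues $-\lambda_i(A)-\lambda_j(A)$ of $-\mathscr L$ are positive, so $-\mathscr L$ has a positive definite square root $\mathcal C$. The self-adjoint operator $\mathcal C^{-1}\Pi\,\mathcal C^{-1}$ is similar to $-\mathscr L^{-1}\Pi$, so its eigenvalues lie in $(-1,1)$. Hence $\mathcal M=\mathcal C(I-\mathcal C^{-1}\Pi\,\mathcal C^{-1})\mathcal C$ is positive definite.

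Property 2 is immediate from the definitions. For property 3, if $x^Tp=0$, then

$$
x^T\mathcal M(pp^T)x=-2(x^TAp)(p^Tx)-\sum_{i=1}^m(x^TN_ip)^2\le0. \qquad\square
$$

By property 1, equation (1.1) has a unique solution $X$, and $\|Y\|_{\mathcal M}^2:=\langle Y,\mathcal M(Y)\rangle$ defines a norm, the *energy norm*. By property 2, $\mathcal M$ preserves the two mutually orthogonal subspaces of symmetric and of skew-symmetric matrices.

### 2.2 Residuals and rank-1 updates

An approximation $\hat X_k$ has the residual

$$
\mathcal R_k:=BB^T-\mathcal M(\hat X_k)=\mathcal M(X-\hat X_k).
$$

Adding $vw^T$ to $\hat X_k$ changes the squared energy norm of the error by

$$
J_k(v,w):=\|vw^T\|_{\mathcal M}^2-2v^T\mathcal R_kw,
$$

and produces the new residual $S=\mathcal R_k-\mathcal M(vw^T)$. Differentiation gives $\nabla_vJ_k=-2Sw$ and $\nabla_wJ_k=-2S^Tv$. Thus $(v,w)$ is a *stationary point* of $J_k$ if and only if

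$$
Sw=0,\qquad v^TS=0. \tag{2.1}
$$

Every local minimizer satisfies (2.1). ALS alternates between solving the first equation for $v$ and the second for $w$, and finally scales the factors so that $\|v\|=\|w\|$.

This normalization costs no generality. If $vw^T\ne0$, replace $(v,w)$ by $(tv,w/t)$ with $t^2=\|w\|/\|v\|$. If $vw^T=0$, replace it by $(0,0)$. In both cases the update is unchanged and (2.1) remains true.

## 3 ALS and positive semidefinite residuals

The following lemma treats one step of the method.

**Lemma 3.1.** *Assume (1.2), and let $R=R^T\succeq0$. Let $v,w\in\mathbb R^n$ have equal Euclidean norms, and suppose that $S:=R-\mathcal M(vw^T)$ satisfies (2.1). Then $v=w$ and $S=S^T\succeq0$.*

*Proof.* Write $v=p+q$ and $w=p-q$. Since $\|v\|=\|w\|$, we have $q\perp p$. By properties 2 and 3, the matrix $G:=R-\mathcal M(pp^T)$ is symmetric and

$$
x^TGx\ge0\qquad\text{for all }x\perp p. \tag{3.1}
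$$

With the skew-symmetric matrix $K:=qp^T-pq^T$, we have

$$
vw^T=pp^T-(qq^T-K),\qquad vq^T-qw^T=2qq^T-K.
$$

Using (2.1) and then the orthogonality of symmetric and skew-symmetric matrices, we obtain

$$
\begin{aligned}
0=v^TSq-q^TSw&=\big\langle 2qq^T-K,\;G+\mathcal M(qq^T-K)\big\rangle\\
&=2\,q^TGq+2\,\|qq^T\|_{\mathcal M}^2+\|K\|_{\mathcal M}^2 .
\end{aligned}
$$

By (3.1) all three terms are nonnegative, so $q=0$. Hence $v=w=p$ and $S=G$, and (2.1) becomes $Gp=0$. Every $y\in\mathbb R^n$ has the form $y=x+\alpha p$ with $x\perp p$, and therefore $y^TSy=x^TGx\ge0$, again by (3.1). $\square$

**Theorem 3.1.** *Assume (1.2), and let*

$$
\hat X_0=0,\qquad \hat X_{k+1}=\hat X_k+v_{k+1}w_{k+1}^T,\qquad k=0,1,\dots, \tag{3.2}
$$

*where $(v_{k+1},w_{k+1})$ is any stationary point of $J_k$, normalized so that $\|v_{k+1}\|=\|w_{k+1}\|$. Then, for every $k\ge0$,*

$$
v_{k+1}=w_{k+1}\qquad\text{and}\qquad \mathcal R_k=\mathcal R_k^T\succeq0 .
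$$

*Proof.* The initial residual $\mathcal R_0=BB^T$ is symmetric positive semidefinite. If $\mathcal R_k$ is, then Lemma 3.1 applies with $R=\mathcal R_k$ and $S=\mathcal R_{k+1}$. It gives $v_{k+1}=w_{k+1}$ and $\mathcal R_{k+1}=\mathcal R_{k+1}^T\succeq0$. $\square$

Choosing local minimizers in (3.2) gives [1, Theorem 3.1], including the fact that the updates have the form $v_{k+1}v_{k+1}^T$. Likewise, Lemma 3.1 contains [1, Lemma 3.1].

For completeness we also derive [1, Corollary 3.1]. The argument is the usual one for weak maximum principles: test the error equation with the negative part of the error.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $0\preceq\hat X_k\preceq\hat X_{k+1}\preceq X$ for all $k\ge0$.*

*Proof.* The increments $v_{k+1}v_{k+1}^T$ are positive semidefinite, so it remains to show that $E:=X-\hat X_k\succeq0$ for every $k$. We have $\mathcal M(E)=\mathcal R_k=\mathcal R_k^T=\mathcal M(E^T)$, so $E$ is symmetric. By the spectral theorem, $E=E_+-E_-$, where $E_+=\sum_ip_ip_i^T$, $E_-=\sum_jx_jx_j^T$, and $x_j\perp p_i$ for all $i,j$. Theorem 3.1 and property 3 give

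$$
0\le\langle E_-,\mathcal R_k\rangle=\sum_{i,j}x_j^T\mathcal M(p_ip_i^T)x_j-\|E_-\|_{\mathcal M}^2\le-\|E_-\|_{\mathcal M}^2 .
$$

Hence $E_-=0$. $\square$

**Remark 3.1.** The proofs in this section use (1.2) only through the three properties in Proposition 2.1, so they apply to every linear operator $\mathcal M$ with those properties. The symmetry argument of [1] rests instead on the inequality

$$
\|vv^T\|_{\mathcal M}^2+\|ww^T\|_{\mathcal M}^2\le2\|vw^T\|_{\mathcal M}^2\qquad\text{for }\|v\|=\|w\|,
$$

which is verified there by expanding $\mathscr L$ and $\Pi$. This inequality does not follow from the three properties. Indeed, $\mathcal M(Y)=2Y+Y^T$ has all three, but for orthonormal $v,w$ the left side is $6$ and the right side is $4$. Our proof therefore does not rely on that inequality, even implicitly.

## 4 Conclusions and outlooks

Under (1.2), the symmetry of the updates and the positivity of the residuals have a common cause: an update $pp^T$ cannot decrease the quadratic form of the residual on the orthogonal complement of $p$. Together with the first-order conditions, this forces the two factors to agree and places their common value in the kernel of the new residual.

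Like the proof in [1], ours requires the optimality conditions to hold exactly. It makes no claim about the convergence of the inner ALS iteration, or about updates obtained by stopping that iteration at a positive tolerance. The inequality (3.1) holds without stationarity, so it may be a useful starting point for studying such inexact updates.
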